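\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xe}{\tilde{x}}
\newcommand{\lyap}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Numerical Predictive Control with Asymptotically Optimal Tracking Error for Smooth Systems with Known Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely an exponentially stabilizable nonlinear system can follow a known reference when its commands are held for a short period $T$, arrive after a known transport delay, and pass through a first-order actuator. The numerical predictive controller of Shi, O'Connell, and Chung guarantees a residual error of order $T$ plus the integration error. We combine a spline feedforward with an Euler predictor whose step need not shrink with $T$. Without disturbances, the residual becomes $O(T^2)$ for Lipschitz systems, and the state error becomes $O(T^3)$ for smooth systems. If the smooth system has an input matrix of full column rank and the reference satisfies a uniform continuity condition, we find the exact leading constant. No held input has a smaller one, even without transport delay, provided the plant is control-affine or the actuator stays near its reference. The upper bounds are semiglobal for small disturbances and estimation errors, and global for globally Lipschitz systems.
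\end{abstract}

\section{Introduction}

A digital controller acts on its plant through several layers of lag. A command takes time to compute and transmit, is held until its successor arrives, and is followed only gradually by the actuator. Prediction has been the standard remedy for transport lag since Smith~\cite{smith}, and it compensates delays of any length in forward complete nonlinear systems~\cite{krstic}. A nonlinear predictor must usually be evaluated numerically, so one has to ask what accuracy survives implementation.

For stabilization the answer is well developed. Karafyllis and Krstic treated delayed and held inputs in~\cite{kk12}. In~\cite{kk14} they proved that an Euler predictor with a state-dependent number of steps preserves global asymptotic and local exponential stability. That design was extended to exponential tracking for a neuromuscular model in~\cite{nmes}. More recently, Bhan et al.~\cite{bhan} obtained semiglobal practical stability from sampled measurements with neural operator predictors. In~\cite{kk14,nmes,bhan} the input varies continuously between measurements. A held input cannot in general reproduce a time-varying reference command, so tracking leaves a residual error.

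Shi, O'Connell, and Chung~\cite{shi} consider tracking with all of these lags present. Their main theorem~\cite[Sec.~III-C]{shi} uses a Runge--Kutta predictor of order $p$ and step $h$, and gives exponential convergence down to a radius of order $T+h^p$ plus the model error. Since a small step lengthens the computation, they are led to a trade-off between integration accuracy and computation delay.

Higher orders in $T$ are known in related problems without delay. Gr\"une, Worthmann, and Ne\v{s}i\'c~\cite{gwn} characterize when a redesigned sampled feedback reproduces a continuous loop to a given order. Multirate feedforward gives exact tracking at selected instants for linear plants~\cite{fujimoto}. For a double integrator with an unknown Lipschitz disturbance, Zapf et al.~\cite{zapf} attain the optimal third order in the output, with a factor of three between their upper and lower bounds. Event-triggered designs guarantee a prescribed ultimate tracking error~\cite{tc}. We know of no earlier result that determines the smallest tracking error of a nonlinear plant under held inputs, or attains it through a delay.

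\textit{Contribution \& Organization}:
We determine this error to leading order, under the assumptions of Section~\ref{sec:prob}, and attain it with a numerical predictor. Section~\ref{sec:ctrl} gives the controller and the main stability result, Theorem~\ref{thm:main}. Under the Lipschitz and stabilizability hypotheses of~\cite{shi}, the residual drops from $O(T+h^p)$ to $O(T^2)$. For smooth data, the state error is $O(T^3)$ and the number of model evaluations per second stays bounded as $T\to0$. These bounds are semiglobal, or global if the Lipschitz constants are. Section~\ref{sec:analysis} shows that the orders cannot be improved. Under a rank condition and a continuity condition, it shows that the leading constant is optimal among held inputs that keep the actuator near its reference, and among all held inputs if the plant is control-affine. It also gives the least average update rate in the same classes. Section~\ref{sec:conclusion} concludes.

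Several tools are borrowed. The constant $1/24$ for cubic spline interpolation and its extremal Euler spline are due to Hall and Meyer~\cite{hm}. The extremal role of Bernoulli polynomials~\cite{sz} and the equidistribution of knots~\cite{deboor} are classical. Absorbing a relative Euler error by a small-gain argument follows~\cite{kk14}, and our change of variables is of the kind used in averaging~\cite{khalil}. Our contribution is to show that a delayed nonlinear loop with a coarse predictor reaches the spline limit, and that the nonlinearity cannot be used to pass it.

\section{Problem Formulation}
\label{sec:prob}

\subsection{Notations}
The Euclidean norm and its induced norm are written $\norm{\cdot}$, and $[x;y]$ is a stacked vector. The supremum over time is $\norm{\cdot}_\infty$. Suprema of derivatives that exist almost everywhere are essential suprema. An interval $I$ has length $|I|$. We set
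\begin{equation}
 \beta(s)=\frac{s(1-s)(1-2s)}{12},\qquad c_*=\max_{0\le s\le1}|\beta(s)|=\frac{1}{72\sqrt3}.
\end{equation}

\subsection{Tracking Dynamics with Held and Delayed Commands}
As in~\cite{shi}, the state $x\in\R^n$ and the actuator output $\eta\in\R^m$ obey
\begin{equation}
 \dot x=f(x,\eta,t),\qquad \dot\eta=-\Lambda\eta+\Lambda u'(t),\qquad u'(t)=u_i\ \text{ for } t\in[t_i',t_{i+1}'),
 \label{eq:plant}
\end{equation}
where $\Lambda\succ0$ is diagonal and $t_i'=t_i+\Delta$. The command $u_i$ may use measurements up to time $t_i$, with $t_0=0$. The known delay $\Delta=\Delta_c+\Delta_s>0$ is the sum of the computation and system delays. The input on $[0,\Delta)$ is known and bounded. The sample times are fixed in advance, and $T_i=t_{i+1}-t_i$ satisfies
\begin{equation}
 \gamma T\le T_i\le T
\end{equation}
for a fixed $\gamma\in(0,1]$. Periodic sampling is the case $T_i=T$. We call $[t_i',t_{i+1}')$ a cell.

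The known reference $(r,\eta^*)$ satisfies $\dot r=f(r,\eta^*,t)$ and is generated by the command $u^*=\eta^*+\Lambda^{-1}\dot\eta^*$. Put $\xe=x-r$, $\zeta=\eta-\eta^*$, and $z=[\xe;\zeta]$. Adding a bounded measurable signal $w$ for disturbances and model error, we have
\begin{equation}
 \dot z=F(z,t)+H(u'-u^*)+w,\qquad
 F(z,t)=\begin{bmatrix}f(r+\xe,\eta^*+\zeta,t)-\dot r\\-\Lambda\zeta\end{bmatrix},\qquad
 H=\begin{bmatrix}0\\ \Lambda\end{bmatrix}.
 \label{eq:err}
\end{equation}
Note that $F(0,t)=0$. The controller samples an estimate $\hat z=z+d$ with bounded error $d$. In particular $\eta$ need not be measured. If $x$ is measured exactly and $w=0$, the observer $\dot{\hat\eta}=-\Lambda\hat\eta+\Lambda u'$ makes $d$ decay exponentially.

\subsection{Stabilizing Control for the Undelayed System}
\begin{assumption}
\label{asm:lip}
The command $u^*$ is Lipschitz on $[0,\infty)$, and a feedback $\kappa$ with $\kappa(0,t)=0$ is given. For each $R$ there is $L_R$ such that both $\phi=F$ and $\phi=\kappa$ satisfy
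\[
 \norm{\phi(y,t)-\phi(z,s)}\le L_R\big(\norm{y-z}+(1+\norm z)|t-s|\big)\qquad(\norm y,\norm z\le R,\ \ s,t\ge0).
\]
The flow $\Phi$ of $\dot z=F(z,t)+H\kappa(z,t)$ satisfies $\norm{\Phi(t,s,y)}\le Me^{-\sigma_0(t-s)}\norm y$ for all $y$ and $t\ge s\ge0$, where $M\ge1$ and $\sigma_0>0$.
\end{assumption}

This covers the setting of~\cite{shi}, where Lipschitz constants are likewise used uniformly in time. Given their baseline law $\bar\eta$, take $\eta^*=\bar\eta(0,t)$ and let $u^*+\kappa$ be their lag-compensating law~\cite[Sec.~III-B]{shi} evaluated at $\hat\eta=\eta$. Third-order accuracy needs more smoothness, but only near the reference.

\begin{assumption}
\label{asm:smooth}
For some $\varrho\in(0,1]$, the Jacobians $\partial F/\partial z$ and $\partial\kappa/\partial z$ exist and are Lipschitz in $(z,t)$ for $\norm z\le\varrho$, $t\ge0$. The matrix $B(t)=\frac{\partial f}{\partial\eta}(r(t),\eta^*(t),t)$ has a Lipschitz derivative.
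\end{assumption}

The leading error will be governed by the bounded function
\begin{equation}
 v(t)=B(t)\Lambda\dot u^*(t)=B(t)\big(\ddot\eta^*(t)+\Lambda\dot\eta^*(t)\big).
\end{equation}
The last assumption is used only for lower bounds.

\begin{assumption}
\label{asm:rank}
The matrix $B(t)$ has full column rank, and its smallest singular value is bounded away from zero.
\end{assumption}

\section{Delay Compensation Control}
\label{sec:ctrl}

We first choose held feedforward values whose effect on the plant is a small known ripple. We then subtract the ripple from the measurement and predict only the remainder. Table~\ref{tab:summary} lists the resulting guarantees.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{Steady-State Error Bounds for Periodic Sampling, $w=0$ and $d\to0$}
\label{tab:summary}
\begin{tabular}{lll}
\hline
Result & Hypotheses & Bound on $\limsup\norm{\xe}$\\
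\hline
\cite[Sec.~III-C]{shi} & Lipschitz data, predictor of order $p$ & $O(T+h^p)$\\
Theorem~\ref{thm:main}(a) & Assumption~\ref{asm:lip} & $O(T^2)$\\
Theorem~\ref{thm:main}(b) & Assumptions~\ref{asm:lip}, \ref{asm:smooth} & $\norm v_\infty T^3/24+O(T^4)$\\
Theorem~\ref{thm:main}(c) & Assumptions~\ref{asm:lip}, \ref{asm:smooth}, $v$ uniformly continuous & $\limsup\norm v\,T^3/(72\sqrt3)+o(T^3)$\\
\hline
\end{tabular}
\end{table}

\subsection{Spline Compensation for the Hold}
Extend the grid by $t_i'=\Delta+iT$ for $i<0$, and extend $u^*$ and $B$ to negative times by their values at $0$. For a bounded measurable vector function $a$ on $\R$, write $a_i(\xi)=a(t_i'+\xi T_i)$ and $\mu_i=T_i/(T_{i-1}+T_i)$. Consider the system
\begin{equation}
 \mu_ip_{i-1}+2p_i+(1-\mu_i)p_{i+1}=b_i:=\frac{\mu_iT_{i-1}}{2}\int_0^1\xi(1-\xi)\big[T_{i-1}^2\xi\,a_{i-1}(\xi)-T_i^2(1-\xi)a_i(\xi)\big]d\xi .
 \label{eq:tri}
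\end{equation}
Solving row $i$ for $p_i$ defines a contraction of factor $1/2$ on bounded sequences. There is therefore a unique bounded solution, and the same rows give
\begin{equation}
 \sup_i\norm{p_i}\le\sup_i\norm{b_i},\qquad \limsup_{i\to\infty}\norm{p_i}\le\limsup_{i\to\infty}\norm{b_i}.
 \label{eq:dom}
\end{equation}
Let $G$ be the Green's function of $d^4/ds^4$ on $[0,1]$ with zero values and slopes at both ends. It is symmetric, and $G(s,\xi)=s^2(1-\xi)^2(3\xi-s-2s\xi)/6$ for $s\le\xi$. For $t=t_i'+sT_i$ with $0\le s\le1$, define
\begin{equation}
 E_a(t)=T_i\,s(1-s)\big[(1-s)p_i-s\,p_{i+1}\big]-T_i^4\int_0^1G(s,\xi)a_i(\xi)\,d\xi .
 \label{eq:E}
\end{equation}
This is the error of cubic spline interpolation of a fourth antiderivative of $a$. Part (ii) below is the Hall--Meyer bound~\cite{hm}, which we reprove for vector data on the whole line.

\begin{lemma}
\label{lem:spline}
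The following hold with $C$ depending only on $\gamma$.
\begin{enumerate}
\item[(i)] $E_a$ is twice continuously differentiable, $E_a^{(4)}=-a$ inside each cell, and $\|E_a^{(l)}\|_\infty\le CT^{4-l}\norm a_\infty$ for $0\le l\le3$.
\item[(ii)] $\|\dot E_a\|_\infty\le T^3\norm a_\infty/24$.
\item[(iii)] If $Q$ is a bounded matrix function with Lipschitz constant $L_Q$, then $\|Q\dot E_a-\dot E_{Qa}\|_\infty\le CL_Q\norm a_\infty T^4$.
\item[(iv)] If $a$ has modulus of continuity $\varpi$ on $[0,\infty)$ and $|T_{i+1}-T_i|\le\theta T$ for $i\ge0$, then
\[
 \limsup_{t\to\infty}\|\dot E_a(t)\|\le c_*\limsup_{i\to\infty}T_i^3\norm{a(t_i')}+CT^3\big(\varpi(T)+\theta\norm a_\infty\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At $t_i'$ the function $E_a$ has value $0$ and slope $p_i$ from both sides. Its second derivatives from the left and from the right are
\[
 \frac{2p_{i-1}+4p_i}{T_{i-1}}-T_{i-1}^2\int_0^1\xi^2(1-\xi)a_{i-1}\,d\xi,\qquad
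 -\frac{4p_i+2p_{i+1}}{T_i}-T_i^2\int_0^1\xi(1-\xi)^2a_i\,d\xi ,
\]
and they agree by \eqref{eq:tri}. Since $\mu_iT_{i-1}\le T/2$, \eqref{eq:dom} gives $\norm{p_i}\le T^3\norm a_\infty/24$. Part (i) follows by differentiating \eqref{eq:E}. In particular,
\begin{equation}
 \dot E_a(t)=(1-s)(1-3s)p_i+s(3s-2)p_{i+1}-T_i^3\int_0^1G_s(s,\xi)a_i(\xi)\,d\xi .
 \label{eq:Edot}
\end{equation}
Here $\int_0^1G_s\,d\xi=\beta(s)$, because $\int_0^1G\,d\xi=s^2(1-s)^2/24$, and
\[
 2G_s(s,\xi)=\begin{cases}\xi^2(1-s)(1-3s+2s\xi),&\xi\le s,\\ s(1-\xi)^2(2\xi-s-2s\xi),&\xi\ge s.\end{cases}
\]

For (ii), reflection lets us assume $s\le1/2$. If $s\le1/3$, then $G_s\ge0$, and the absolute values of the first two coefficients in \eqref{eq:Edot} add up to $1-2s$. The claim follows from $(1-2s)/24+\beta(s)\le1/24$. If $1/3\le s\le1/2$, they add up to $6s(1-s)-1\le1/2$. The negative part of $G_s$ is then supported in $\xi\le s$ and has integral at most $s^3(1-s)(3s-1)/6\le1/192$. Thus $\int_0^1|G_s|\,d\xi\le c_*+1/96<1/48$, which proves (ii).

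For (iii), the differences $Q(t_i')p_i[a]-p_i[Qa]$ solve \eqref{eq:tri} with a right-hand side bounded by $CL_Q\norm a_\infty T^4$. Apply \eqref{eq:dom} and \eqref{eq:Edot}, using that $Q$ varies by at most $L_QT$ on a cell.

For (iv), replace $a_{i-1}$ and $a_i$ by the constant $a(t_i')$. For $i\ge1$ this changes $b_i$ and the last term of \eqref{eq:Edot} by at most $CT^3\varpi(T)$. The former becomes $\mu_iT_{i-1}(T_{i-1}^2-T_i^2)a(t_i')/24$, of norm at most $\theta T^3\norm a_\infty/24$. The latter becomes $-T_i^3\beta(s)a(t_i')$. Now use \eqref{eq:dom}.
\end{proof}

From now on $E=E_{\dot u^*}$. By (i), the feedforward $\bar u=u^*+E^{(3)}$ is constant on each cell. Evaluating it at the left end and integrating by parts gives its value,
\begin{equation}
 \bar u_i=6\int_0^1\xi(1-\xi)\,u^*(t_i'+\xi T_i)\,d\xi+\frac{6(p_i+p_{i+1})}{T_i^2}.
 \label{eq:ff}
\end{equation}
It depends only on the reference and the schedule.

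\subsection{Numerical Predictive Control with Ripple Removal}
The feedback is refreshed once every $N\ge1$ commands. Let $P=NT$, $\tau_j=t'_{jN}$, and $I_j=[\tau_j,\tau_{j+1})$. For $\phi\in\{F,\kappa\}$ and an interval $I$ with left end $s$, put
\[
 \phi_I(y)=\frac1q\sum_{l=0}^{q-1}\phi\Big(y,s+\frac{l|I|}{q}\Big).
\]
In the \emph{smooth case}, where Assumption~\ref{asm:smooth} holds, we take $q=1$. In the \emph{Lipschitz case}, where only Assumption~\ref{asm:lip} is used, we take $q=\lceil|I|/T^2\rceil$.

Given a step $h>0$, divide $[\tau_j-\Delta,\tau_j]$ into $k=\lceil\Delta/h\rceil$ equal intervals $S_l=[s_l,s_{l+1}]$. The controller is
\begin{subequations}
\label{eq:ctrl}
\begin{align}
 y_0&=\hat z(s_0)-H\ddot E(s_0)-F\big(H\dot E(s_0),s_0\big),\\
 y_{l+1}&=y_l+|S_l|\,F_{S_l}(y_l)+H\int_{S_l}(u'-\bar u)\,dt,&&0\le l<k,\\
 u_i&=\bar u_i+\kappa_{I_j}(y_k),&&jN\le i<(j+1)N.
\end{align}
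\end{subequations}
It is causal, since $s_0=t_{jN}$ and the integrals involve only the initial input and earlier commands. We measure the initial data and the perturbations by
\[
 Z_0=\sup_{0\le t<\Delta}\big(\norm{z(t)}+\norm{u'(t)-u^*(t)}\big),\qquad
 D(t)=e^{-\sigma t}(Z_0+T)+\sup_{0\le s\le t}e^{-\sigma(t-s)}\big(\norm{w(s)}+\norm{d(s)}\big).
\]
The quantity $Z_0$ covers the first delay interval, on which no controller can act.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asm:lip} hold, and fix $\gamma\in(0,1]$, $\sigma\in(0,\sigma_0)$, and $R>0$. There is $P_0>0$, and for every $\Delta>0$ there are $h_0,\delta,K>0$, with the following property. If $NT\le P_0$, $h\le h_0$, and
\begin{equation}
 Z_0\le R,\qquad T^2+\norm w_\infty+\norm d_\infty\le\delta,
 \label{eq:region}
\end{equation}
then the solution of \eqref{eq:err} under \eqref{eq:ctrl} exists for all $t\ge0$ and satisfies the bounds below.
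\begin{enumerate}
\item[(a)] In both cases, $\norm{z(t)}\le K\big(D(t)+T^2\big)$.
\item[(b)] In the smooth case, $\|\xe(t)-\dot E_v(t)\|\le K\big(D(t)+T^4\big)$, and hence
\begin{equation}
 \norm{\xe(t)}\le\frac{\norm v_\infty}{24}\,T^3+K\big(D(t)+T^4\big).
 \label{eq:favard}
\end{equation}
\item[(c)] If, in the smooth case, $v$ has modulus of continuity $\varpi$ on $[0,\infty)$ and $|T_{i+1}-T_i|\le\theta T$ for $i\ge0$, then
\[
 \limsup_{t\to\infty}\norm{\xe(t)}\le c_*\limsup_{i\to\infty}T_i^3\norm{v(t_i')}+KT^3\big(T+\theta+\varpi(T)\big)+K\limsup_{t\to\infty}\big(\norm{w(t)}+\norm{d(t)}\big).
\]
\end{enumerate}
If $L_R$ can be chosen independent of $R$, condition \eqref{eq:region} is not needed. The constants depend on the plant, feedback, and reference only through $\Lambda$ and the constants in the assumptions used.
\end{theorem}

\begin{proof}
We write $C_0$ for constants that do not depend on $\Delta$, and $C$ for constants that may. Neither depends on $T$, $N$, $h$, the schedule, or the solution. We take $P_0,h_0\le1$.

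Let $R_1=2M(R+1)+1$. Compose $F$ and $\kappa$, in both plant and controller, with the radial projection onto the ball of radius $MR_1+1$. They become globally Lipschitz in $z$, so the solution is unique and exists for all time. Step~4 shows that the projection never acts. If $L_R$ is independent of $R$, take $R_1=\infty$ and omit the projection and Step~4.

\emph{Step 1: Removing the ripple.}
In the Lipschitz case put $\nu=2$ and $\Pi=H\ddot E$. In the smooth case put $\nu=4$ and
\[
 \Pi=H\ddot E+H_1\dot E+H_2E,\qquad J=\frac{\partial F}{\partial z}(0,t),\qquad H_1=JH=[B\Lambda;-\Lambda^2],\qquad H_2=JH_1-\dot H_1 .
\]
These matrices are bounded and Lipschitz by Assumption~\ref{asm:smooth}, and differentiation gives
\begin{equation}
 \dot\Pi=H(\bar u-u^*)+J\Pi+(\dot H_2-JH_2)E .
 \label{eq:Pidot}
\end{equation}
In both cases $\norm\Pi+\|H\dot E\|\le C_0T^2$ by Lemma~\ref{lem:spline}. We choose $P_0$ so that this is at most $T$, and also at most $\varrho/2$ in the smooth case. Set $\chi=z-\Pi$ and $c=u'-\bar u$. Then
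\begin{equation}
 \dot\chi=F(\chi,t)+Hc+\psi,\qquad\norm\psi\le\norm w+C_0T^2 .
 \label{eq:chi}
\end{equation}
In the smooth case, \eqref{eq:Pidot} shows that
\[
 \psi=w+\big[F(\chi+\Pi,t)-F(\chi,t)-J\Pi\big]-(\dot H_2-JH_2)E .
\]
If $\norm\chi\le\varrho/2$, the bracket has norm at most $C_0\norm\Pi(\norm\chi+\norm\Pi)$. Otherwise its norm is at most $C_0\norm\Pi\le(2C_0/\varrho)\norm\Pi\norm\chi$. So the smooth case has the second bound
\begin{equation}
 \norm\psi\le\norm w+C_0\big(T^2\norm\chi+T^4\big).
 \label{eq:psi}
\end{equation}
The term $F(H\dot E,t)$ is $O(T^3)$ in the Lipschitz case and $H_1\dot E+O(T^6)$ in the smooth case. Therefore
\begin{equation}
 \norm{y_0-\chi(s_0)}\le\norm{d(s_0)}+C_0T^\nu .
 \label{eq:init}
\end{equation}
We also have, for $\phi\in\{F,\kappa\}$,
\begin{equation}
 \Big\|\phi_I(y)-\frac1{|I|}\int_I\phi(y,t)\,dt\Big\|\le C_0\big(|I|\norm y+T^\nu\big).
 \label{eq:quad}
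\end{equation}
In the Lipschitz case this holds because the node spacing is at most $\min\{|I|,T^2\}$. In the smooth case it holds because $\norm{\phi(y,t)-\phi(y,s)}\le C_0\norm y|t-s|$. The latter follows from $\phi(0,\cdot)=0$ and Assumption~\ref{asm:smooth} when $\norm y\le\varrho$, and from Assumption~\ref{asm:lip} when $\norm y>\varrho$.

\emph{Step 2: Prediction error.}
Fix $\varsigma\in\{0,\sigma\}$ and a time $t_f\ge\Delta$ such that $\norm\chi\le R_1$ on $[0,t_f]$. For a signal $a$, let $|a|_*=\sup_{0\le t\le t_f}e^{\varsigma t}\norm{a(t)}$. Define the finite quantities
\[
 X=|\chi|_*,\qquad Y=X+|c|_*,\qquad\Omega=|\psi|_*+|d|_*+e^{\varsigma t_f}T^\nu,\qquad Z=e^{\varsigma\Delta}(Z_0+T).
\]
On any $I=[s,t]\subset[0,t_f]$ with $|I|\le1$, \eqref{eq:chi} gives
\begin{align}
 e^{\varsigma s}\norm{\chi(t)-\chi(s)}&\le C_0|I|(Y+\Omega),\label{eq:inc}\\
 e^{\varsigma s}\Big\|\chi(t)-\chi(s)-\int_I\big[F(\chi(s),\tau)+Hc(\tau)\big]d\tau\Big\|&\le C_0|I|\big(|I|Y+\Omega\big).\label{eq:local}
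\end{align}
Consider an update with $\tau_j\le t_f$, and put $\epsilon_l=\norm{y_l-\chi(s_l)}$. By \eqref{eq:quad} and \eqref{eq:local},
\[
 \epsilon_{l+1}\le(1+C_0|S_l|)\,\epsilon_l+C_0|S_l|\,e^{-\varsigma s_0}(hY+\Omega).
\]
The lengths $|S_l|$ add up to $\Delta$, so iteration from \eqref{eq:init} yields
\begin{equation}
 e^{\varsigma\tau_j}\epsilon_l\le C(hY+\Omega),\qquad 0\le l\le k .
 \label{eq:euler}
\end{equation}
Below, $\Xi$ stands for any expression of the form $(C_0P+Ch)Y+C\Omega$. Write $\chi_j=\chi(\tau_j)$. On $I_j$ the signal $c$ equals $c_j=\kappa_{I_j}(y_k)$, so \eqref{eq:quad} and \eqref{eq:euler} give
\begin{equation}
 e^{\varsigma\tau_j}\Big\|c_j-\frac1{|I_j|}\int_{I_j}\kappa(\chi_j,t)\,dt\Big\|\le\Xi .
 \label{eq:cj}
\end{equation}
On $[0,\Delta)$ we have $\norm c\le Z_0+C_0T$. Together with $\norm{\kappa(y,t)}\le C_0\norm y$, this proves
\begin{equation}
 |c|_*\le C_0(Z+X)+\Xi .
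 \label{eq:U}
\end{equation}

\emph{Step 3: Lyapunov estimate.}
Let $\sigma_1=(\sigma+\sigma_0)/2$ and take the standard converse Lyapunov function
\[
 \lyap(y,t)=\sup_{s\ge0}e^{\sigma_1s}\norm{\Phi(t+s,t,y)},
\]
where $\Phi$ is the flow without projection. It satisfies $\norm y\le\lyap(y,t)\le M\norm y$, and it decays at rate at least $\sigma_1$ along $\Phi$. The supremum may be restricted to $s\le\ln M/(\sigma_0-\sigma_1)$. By Gr\"onwall's lemma, $\lyap(\cdot,t)$ is therefore $C_0$-Lipschitz on the set of points whose forward trajectories stay in the ball of radius $MR_1$.

Suppose $\tau_{j+1}\le t_f$, and let $\chi_j^+=\Phi(\tau_{j+1},\tau_j,\chi_j)$. Both $\chi_{j+1}$ and $\chi_j^+$ belong to that set, and
\[
 \Big\|\chi_j^+-\chi_j-\int_{I_j}\big[F(\chi_j,t)+H\kappa(\chi_j,t)\big]dt\Big\|\le C_0P^2\norm{\chi_j}.
\]
Comparison with \eqref{eq:local} and \eqref{eq:cj} gives $e^{\varsigma\tau_j}\|\chi_{j+1}-\chi_j^+\|\le P\,\Xi$. As $\gamma P\le|I_j|\le P$, the numbers $\lyap_j=e^{\varsigma\tau_j}\lyap(\chi_j,\tau_j)$ obey
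\[
 \lyap_{j+1}\le e^{-(\sigma_1-\sigma)\gamma P}\,\lyap_j+P\,\Xi,\qquad\lyap_0\le MZ .
\]
Summing the geometric series gives $\lyap_j\le MZ+\Xi$. For $t\in I_j$ with $t\le t_f$, \eqref{eq:inc} gives $e^{\varsigma t}\norm{\chi(t)}\le\lyap_j+(e^{\sigma P}-1)X+\Xi$. For $t\le\Delta$ the left side is at most $Z$. With \eqref{eq:U} we conclude that
\[
 X\le MZ+(C_0P+Ch)Y+C\Omega,\qquad Y\le C_0Z+(C_0P+Ch)Y+C\Omega .
\]
Choose $P_0$, independently of $\Delta$, and then $h_0$, so that $C_0P+Ch\le\min\{1/2,\,1/(2C_0)\}$ for the constants in this display. It follows that
\begin{equation}
 Y\le2C_0Z+C\Omega,\qquad X\le2MZ+C\Omega .
 \label{eq:gain}
\end{equation}

\emph{Step 4: The projection never acts.}
Take $\varsigma=0$. By \eqref{eq:region} and \eqref{eq:chi}, $Z\le R+1$ and $\Omega\le C_0\delta$. For small $\delta$ and $h_0$, \eqref{eq:gain} and \eqref{eq:euler} give $X\le R_1-1/2$ and $\epsilon_l\le1$. Since $\chi$ is continuous and $\norm\chi\le R+1$ on $[0,\Delta]$, its norm never reaches $R_1$. So every $t_f\ge\Delta$ is allowed. All of $z$, $y_l$, and $H\dot E$ have norm at most $R_1+1$, and the solution is that of the original loop.

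\emph{Step 5: Conclusion.}
For $t<\Delta$ we have $\norm{\chi(t)}\le CD(t)$. For $t\ge\Delta$, take $\varsigma=\sigma$ and $t_f=t$. Using \eqref{eq:chi} in \eqref{eq:gain} gives
\[
 X\le Ce^{\sigma t}\big(D(t)+T^2\big),
\]
which proves (a), as $\norm\Pi\le C_0T^2$. In the smooth case, insert this bound into \eqref{eq:psi} to get $\Omega\le Ce^{\sigma t}(D(t)+T^4)$. A second use of \eqref{eq:gain} gives $\norm{\chi(t)}\le C(D(t)+T^4)$.

The upper block of $\Pi$ is $B\Lambda\dot E+O(T^4)$, which equals $\dot E_v+O(T^4)$ by Lemma~\ref{lem:spline}(iii). This is the first claim of (b). Part (ii) of the lemma gives \eqref{eq:favard}. Part (iv) gives (c), because $\limsup D\le\limsup(\norm w+\norm d)$.
\end{proof}

\begin{remark}
The higher order requires a new control law, and not only a finer analysis. Take $\dot x=-x+\eta$, $\Lambda=1$, $u^*=\sin t$, $\kappa=0$, and periodic sampling. Holding $u^*(t_i'+\vartheta T)$ multiplies the Fourier coefficient of the command at frequency one by $e^{\mathrm{i}(\vartheta-1/2)T}\sin(T/2)/(T/2)$. The law of~\cite{shi} has $\vartheta=0$, so its steady-state error is at least of order $T$ even with exact prediction. An advance by half a sample still leaves order $T^2$.
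\end{remark}

\begin{remark}
Like the sampling limit in~\cite{shi}, $P_0$ does not depend on the delay, but we do not give it in closed form. The constants $K$, $1/h_0$, and $1/\delta$ obtained in the proof can grow exponentially with $\Delta$. The cubic term dominates the bound only when persistent disturbances and estimation errors are small compared with $T^3$.
\end{remark}

\subsection{Effects of the Prediction Scheme on Computation Delay}
The step $h$ enters Theorem~\ref{thm:main} only through the condition $h\le h_0$. In the smooth case, take $N=\lfloor P_0/T\rfloor$, so that feedback updates are at least $\gamma P_0/2$ apart. Reserve $\Delta_c=\gamma P_0/2$ for computation, and let $h=h_0$ for $\Delta=\Delta_c+\Delta_s$. This choice is not circular, since $P_0$ is independent of $\Delta$.

Each update needs $\lceil\Delta/h_0\rceil+1$ evaluations of $f$ and one of $\kappa$. After start-up, the integrals in \eqref{eq:ctrl} are sums with a bounded number of terms. A processor that does this fixed amount of work within $\Delta_c$ therefore computes the feedback for all small $T$. Once the reference quantities are tabulated, the only operation at the fast rate is the addition of $\bar u_i$. Thus higher accuracy does not have to be paid for with a longer computation delay.

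A short preview of the reference also suffices. Starting from zero, $l$ iterations of the contraction for \eqref{eq:tri} use $O(l)$ neighboring cells and leave an error $O(2^{-l}T^3)$ in $p_i$. For $l=\lceil3\log_2(1/T)\rceil$, the resulting errors in \eqref{eq:ff} and \eqref{eq:ctrl} amount to adding $O(T^4)$ to $w$, $d$, and $Z_0$.

\section{Optimality Analysis}
\label{sec:analysis}
Throughout this section $w=0$. The lower bounds concern solutions of the plant alone. They apply however the held values are chosen, including with exact knowledge of the state and no transport delay.

\subsection{Lower Bounds for Held Inputs}
A competing controller might use large commands to exploit the nonlinearity of $f$. We first show that accurate tracking rules this out.

\begin{lemma}
\label{lem:inverse}
Under Assumptions~\ref{asm:lip}--\ref{asm:rank} there are $\rho,\ell_0>0$ with the following property, and $\rho=\infty$ is allowed if $f$ is affine in $\eta$. Suppose that $u'$ is constant, $\norm\xe\le\eps$, and $\norm\zeta<\rho$ on an interval $S$ of length $\ell$, where $\eps,\ell\le\ell_0$ and $\eps\le A\ell^3$. Then on $S$
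\[
 \zeta=O(\ell^2),\qquad\dot\zeta=O(\ell),\qquad\xe=y+O(\ell^4)\quad\text{with}\quad y^{(3)}=-v+O(\ell),
\]
where $\ddot y$ is absolutely continuous. The implied constants depend only on $A$, $\Lambda$, and the constants in the assumptions.
\end{lemma}

\begin{proof}
Let $s$ be the left end of $S$ and $m_l=\sup_S\|\zeta^{(l)}\|$. From $\ddot\zeta=-\Lambda(\dot\zeta+\dot u^*)$ we get $m_2\le C(1+m_1)$. Comparing $\dot\zeta$ with its mean gives $m_1\le2m_0/\ell+\ell m_2$. For small $\ell$ it follows that
\[
 m_1\le C(\ell+m_0/\ell),\qquad m_2\le C(1+m_0/\ell).
\]
So $\zeta$ is within $C(\ell^2+\ell m_0)$ of an affine function. For $\rho,\ell_0\le\varrho/2$, Assumption~\ref{asm:smooth} gives
\begin{equation}
 \|\dot{\xe}-B(s)\zeta\|\le C\big(\eps+(\eps+\ell)m_0+m_0^2\big)\quad\text{on }S .
 \label{eq:lin}
\end{equation}
If $f$ is affine in $\eta$, this holds for every $m_0$ and without the term $m_0^2$.

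Integrate over each half of $S$. By Assumption~\ref{asm:rank}, the mean of $\zeta$ on either half has norm at most $C(\eps/\ell+(\eps+\ell)m_0+m_0^2)$. An affine function is bounded on $S$ by twice the larger norm of its two half-means. Hence
\[
 m_0\le C\big(\eps/\ell+\ell^2+(\eps+\ell)m_0+m_0^2\big),
\]
with $C$ independent of $A$. For small $\ell_0$ and $\rho$ the last two terms are absorbed into the left side, and in the affine case no bound on $\rho$ is needed. Thus $m_0=O(\ell^2)$ and $m_1=O(\ell)$.

Put $y(t)=\xe(s)+B(s)\int_s^t\zeta$. Then \eqref{eq:lin} gives $\xe-y=O(\ell^4)$, and $y^{(3)}=-B(s)\Lambda(\dot\zeta+\dot u^*)=-v+O(\ell)$.
\end{proof}

Call a solution on $[0,\infty)$ \emph{admissible} if its input is piecewise constant for $t\ge\Delta$, with finitely many switches in bounded time, and $\norm{\zeta(t)}<\rho$ for all large $t$. The second condition is void for control-affine plants. Define two quantities:
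\begin{itemize}
\item $\mathcal E(T)$ is the infimum of $\limsup\norm\xe$ over admissible solutions that switch only at the times $\Delta+iT$.
\item $\mathcal R(\eps)$ is the infimum of $\limsup_{t\to\infty}t^{-1}\#\{\text{switches in }[\Delta,t]\}$ over admissible solutions with $\limsup\norm\xe<\eps$. Here the switching times are arbitrary, so event-triggered rules are included.
\end{itemize}

\begin{theorem}
\label{thm:opt}
Let Assumptions~\ref{asm:lip}--\ref{asm:rank} hold and let $v$ be uniformly continuous on $[0,\infty)$. Then
\begin{align}
 \lim_{T\to0}\frac{\mathcal E(T)}{T^3}&=\frac1{72\sqrt3}\,\limsup_{t\to\infty}\norm{v(t)},\label{eq:opt1}\\
 \lim_{\eps\to0}\eps^{1/3}\mathcal R(\eps)&=c_*^{1/3}\,\bar v,\qquad\bar v=\limsup_{t\to\infty}\frac1t\int_0^t\norm{v(s)}^{1/3}ds .\label{eq:opt2}
\end{align}
For every fixed $\Delta$, under the conditions of Theorem~\ref{thm:main} and with $d\to0$, the controller \eqref{eq:ctrl} attains the first limit. It comes arbitrarily close to the second with schedules fixed in advance.
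\end{theorem}

\begin{proof}
\emph{Step 1: Counting switches in a window.}
Fix $\alpha\in(0,1)$. Let $I=[t^\circ,t^\circ+\eps^{1/6}]$ be an interval on which the input is piecewise constant, $\norm\xe\le\eps$, and $\norm\zeta<\rho$. Write $v^\circ=v(t^\circ)$. We claim that for all small $\eps$, uniformly in $t^\circ$ and in the solution,
\begin{equation}
 \#\{\text{switches inside }I\}\ge|I|\,\eps^{-1/3}\big[(c_*\norm{v^\circ})^{1/3}-\alpha\big].
 \label{eq:count}
\end{equation}
We may assume that the bracket is positive. Then $\ell_*=(\eps/(c_*\norm{v^\circ}))^{1/3}$ lies between two constant multiples of $\eps^{1/3}$. Let $g=\xe^\top v^\circ/\norm{v^\circ}$, so that $|g|\le\eps$. For $S=[s,s+\ell]$ and $\xi_\pm=(1\pm1/\sqrt3)/2$, define
\[
 \mathcal L_Sg=g(s+\xi_+\ell)-g(s+\xi_-\ell)-\frac{g(s+\ell)-g(s)}{\sqrt3}.
\]
This functional vanishes on quadratics and maps $t^3/6$ to $-2c_*\ell^3$. Suppose the input is constant on $S\subset I$ and $\ell_*/2\le\ell\le2\ell_*$. Lemma~\ref{lem:inverse}, Taylor's formula, and the uniform continuity of $v$ give
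\begin{equation}
 \mathcal L_Sg=2c_*\ell^3\norm{v^\circ}+o(\eps)=2\eps(\ell/\ell_*)^3+o(\eps).
 \label{eq:L}
\end{equation}
Since $|\mathcal L_Sg|\le4\eps$, the value $\ell=2\ell_*$ is impossible. So the switches cut $I$ into $\mathcal N$ pieces whose lengths $\ell_1,\dots,\ell_{\mathcal N}$ are all below $2\ell_*$. In particular $\mathcal N\to\infty$ uniformly as $\eps\to0$. Every piece $[s,s+\ell]$ satisfies
\[
 2\eps\Big(\frac\ell{\ell_*}\Big)^3\le2\eps-\frac{g(s+\ell)-g(s)}{\sqrt3}+o(\eps).
\]
For $\ell\ge\ell_*/2$ this follows from \eqref{eq:L}. For shorter pieces it follows from $\eps/4<(2-2/\sqrt3)\eps$. When we add these inequalities, the increments of $g$ telescope. Using convexity of the cube on the left, we obtain
\[
 \frac{(|I|/\ell_*)^3}{\mathcal N^2}\le\sum_{l=1}^{\mathcal N}\Big(\frac{\ell_l}{\ell_*}\Big)^3\le\mathcal N\big(1+o(1)\big)+\frac1{\sqrt3}.
\]
Thus $\mathcal N-1\ge(1-o(1))|I|/\ell_*$, which proves \eqref{eq:count}.

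\emph{Step 2: Lower bounds.}
Suppose that, for some $A>0$ and arbitrarily small $T$, a periodically switched admissible solution has $\limsup\norm\xe<\eps=AT^3$. A window holds at most $|I|/T+1$ switches. Applying \eqref{eq:count} to late windows gives
\[
 A^{1/3}+\eps^{1/6}\ge(c_*\limsup\norm v)^{1/3}-\alpha .
\]
Letting $T\to0$ and then $\alpha\to0$ gives $A\ge c_*\limsup\norm v$, the lower bound in \eqref{eq:opt1}.

For \eqref{eq:opt2}, tile a late half-line with windows and add \eqref{eq:count}. Since $\norm v^{1/3}$ is uniformly continuous, $\eps^{1/3}\mathcal R(\eps)\ge c_*^{1/3}\bar v-\alpha-o(1)$.

\emph{Step 3: Upper bounds.}
For small $T$, the solutions under \eqref{eq:ctrl} are admissible by Theorem~\ref{thm:main}(a). Part (c) with $\theta=0$ completes the proof of \eqref{eq:opt1}.

For \eqref{eq:opt2}, put $V=\norm v^{1/3}+\alpha$ and define the schedule recursively by
\[
 T_i=\frac{\alpha T}{V(t_i')},\qquad\alpha T=\Big(\frac{(1-\alpha)\eps}{c_*}\Big)^{1/3}.
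\]
Here $\gamma=\alpha/\norm V_\infty$ is independent of $\eps$, and $\theta\to0$ as $\eps\to0$ by uniform continuity of $V$. Theorem~\ref{thm:main}(c) gives $\limsup\norm\xe\le(1-\alpha)\eps+o(\eps)<\eps$. The integral of $V$ over each cell is $(1+o(1))\alpha T$, uniformly in $i\ge0$. So the average switching rate is at most $(1+o(1))(\bar v+\alpha)/(\alpha T)$. Let $\eps\to0$ and then $\alpha\to0$.
\end{proof}

\subsection{Sharpness of the Remaining Bounds}
The other estimates of Theorem~\ref{thm:main} are also best possible in their classes. Sampling is periodic in the next three remarks.

\begin{remark}[Order two for $z$]
Integrate $\dot\zeta+\Lambda\zeta=\Lambda(u_i-u^*)$ over the two halves of a cell and subtract. If $\dot u^*$ is uniformly continuous, this gives
\[
 (4+\norm\Lambda T)\max_{[t_i',t_{i+1}']}\norm\zeta\ge\frac{T^2}4\norm{\Lambda\dot u^*(t_i')}-o(T^2).
\]
So the order in (a) cannot be raised unless $\dot u^*(t)\to0$.
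\end{remark}

\begin{remark}[Order two for $\xe$ in the Lipschitz case]
The plant $\dot x=-x+|\eta-\eta^*(t)|$ with $r=0$, $\Lambda=1$, $u^*=\sin t$, and $\kappa=0$ satisfies Assumption~\ref{asm:lip}. Multiply the equation for $\zeta$ by $12\beta((t-t_i')/T)$, which has zero mean and vanishes at both ends of the cell, and integrate by parts. This gives
\[
 \Big(1+\frac1T\Big)\int_{t_i'}^{t_{i+1}'}|\zeta|\,dt\ge\frac{T^2}{60}|\cos t_i'|-O(T^3).
\]
For bounded $x$, the long-time averages of $x$ and $|\zeta|$ agree. Hence every held input has $\limsup|x|\ge(1/(30\pi)-o(1))T^2$, and Assumption~\ref{asm:lip} alone does not allow third order.
\end{remark}

\begin{remark}[The constant $1/24$]
Take $\dot x=\eta$, $\Lambda=1$, and a reference with $\dot u^*=(-1)^i$ on cell $i$. The assumptions hold with constants independent of $T$, and $|v|=1$. If $\limsup|\xe|<T^3$, Lemma~\ref{lem:inverse} gives $\xe^{(3)}=-\dot\zeta-\dot u^*=-(-1)^i+O(T)$ on late cells. The error formula of the trapezoidal rule then reads
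\[
 \xe(t_{i+1}')-\xe(t_i')-\frac T2\big(\zeta(t_i')+\zeta(t_{i+1}')\big)=(-1)^i\,\frac{T^3}{12}+O(T^4).
\]
Multiply by $(-1)^i$ and average over $i$. The terms in $\zeta$ telescope, leaving $\limsup|\xe|\ge T^3/24-O(T^4)$. So no controller satisfies \eqref{eq:favard} with a smaller constant uniformly over the references allowed in Theorem~\ref{thm:main}.
\end{remark}

\subsection{Example: Delayed Double Integrator}
The test system of~\cite{shi} is $\dot x_1=x_2$, $\dot x_2=b\eta$ with $b\ne0$ and $\Lambda=\lambda$. Let the position reference be $\sin\omega t$ with $\omega>0$, and let $\kappa$ be any stabilizing linear feedback. All assumptions hold globally, $\rho=\infty$, and $v=[0;\ \omega^4\sin\omega t-\lambda\omega^3\cos\omega t]$. For every transport delay, Theorem~\ref{thm:opt} gives
\[
 \mathcal E(T)=\frac{\omega^3\sqrt{\omega^2+\lambda^2}}{72\sqrt3}\,T^3+o(T^3).
\]
With $\lambda=5$, as in~\cite{shi}, and $\omega=1$, the leading term is about $0.041\,T^3$. It lies entirely in the velocity. Indeed, the first component of $v$ vanishes, so the steady-state position error is $O(T^4)$ by Theorem~\ref{thm:main}(b).

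The mean of $|\sin t|^{1/3}$ is $\Gamma(2/3)/(\sqrt\pi\,\Gamma(7/6))\approx0.82$. By \eqref{eq:opt1} and \eqref{eq:opt2}, the best aperiodic schedule therefore saves about $18\%$ of the updates of the best periodic one as $\eps\to0$, and no event-triggered rule saves more.

\section{Conclusion}
\label{sec:conclusion}
For exponentially stabilizable systems with a known delay and reference, a spline feedforward and an Euler predictor reduce the residual of numerical predictive control from $O(T+h^p)$ to $O(T^2)$ for Lipschitz data, and the state error to $O(T^3)$ for smooth data. Under the hypotheses of Theorem~\ref{thm:opt}, the leading error $T^3\limsup\norm v/(72\sqrt3)$ is the least that any admissible periodically held input can achieve. Transport delay and integration step affect the stability conditions and the sensitivity to disturbances, but they do not enter this leading term. The optimal constant for plants with redundant actuators, where Assumption~\ref{asm:rank} fails, is not determined here.

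\end{document}
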